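# Exponentially fast estimation of the learning rate of Exp3 by the untruncated MLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subject chooses $n$ times among $K$ arms with fixed losses, not all equal, by running Exp3, and only the choices are recorded. For a learning rate of order $n^{-\alpha}$, the known guarantees are polynomial and concern a likelihood truncated after about $n^\alpha$ rounds. We study the Maximum Likelihood Estimator (MLE) built on all $n$ rounds. If the losses are positive, its error is at most $\exp(-n^{1-\alpha}/\log_m n)$ for every iterated logarithm $\log_m$, and no estimator beats $\exp(-Cn^{1-\alpha})$. For two arms with losses $\pi_1>\pi_2$, the exact order of the exponent is $n^{1-\alpha}(\pi_2/\pi_1)^{\log^* n}$. At any fixed confidence level, these bounds extend to small constant learning rates. If some loss is zero, the relative error is $O(n^{-\alpha}\log n)$, which for two arms is optimal up to logarithmic factors.

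## 1 Introduction

### 1.1 Context

An animal faces several levers, each with its own cost. After some time it almost always presses the cheapest one, and only now and then tries another. Should the experimenter stop recording, or do these rare mistakes still say something about how the animal learns?

Aubert, Lehéricy and Reynaud-Bouret (2023), cited below as ALR, posed the underlying statistical problem for a subject who follows the Exp3 algorithm of Auer et al. (2002) with an unknown learning rate $\eta$. For $\eta$ of order $n^{-\alpha}$, they maximise the likelihood of the first $\Upsilon_n\asymp n^\alpha$ choices. Their main result (Theorem 4.2) is a squared prediction error of order $n^{-\alpha/2}$ on these rounds. For two arms, one of which has zero loss, they deduce a relative estimation error of order $n^{-\alpha/4}$. In the same special case, they show that constant learning rates cannot be estimated faster than logarithmically (Theorem 3.2).

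The oracle inequalities of Aubert, Lehéricy and Reynaud-Bouret (2024) lower the prediction error to $n^{-\alpha}$, up to logarithmic factors. Aubert et al. (2025) apply them to contextual bandits. To our knowledge these are the best available bounds, and they keep the truncation. Work on inverse bandits, such as Petriconi et al. (2026), estimates rewards or gaps rather than a learning rate.

### 1.2 Why keep the late observations?

No estimator based on the first $\Upsilon_n$ rounds has a relative error of smaller order than $n^{-\alpha/2}$ (Section 5). Going further requires the rounds in which some probabilities are tiny, where the boundedness and Lipschitz estimates used for Exp3 in earlier work fail.

We show that this instability is the main source of information. When two learning rates are fed the same choices, the Exp3 update drives their probabilities apart. With positive losses, abandoned arms keep coming back, and each return amplifies the discrepancy. Eventually the wrong learning rate gives an extremely small probability to an observed choice.

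Likelihood theory for observation-driven models usually assumes the opposite behaviour, namely a recursion that forgets its errors (Blasques et al., 2016). The idea that sensitive dependence produces very sharp likelihoods comes from the study of noisily observed chaotic systems (Berliner, 1991; Hen and Merhav, 2002). We measure the discrepancy in Hilbert's projective metric, whose use for contraction estimates goes back to Birkhoff (1957).

### 1.3 Contributions

For $\eta\asymp n^{-\alpha}$ with $0<\alpha<1$, the orders of the bounds compare as follows.

| | Relative estimation error | Squared prediction error, first $\Upsilon_n$ rounds |
|---|---|---|
| ALR | $n^{-\alpha/4}$ (two arms, one zero loss) | $n^{-\alpha/2}$ |
| With truncation, at best | $n^{-\alpha/2}$ (lower bound) | $n^{-\alpha}$ up to logarithms (2024 bound) |
| Full MLE, some loss zero | $n^{-\alpha}\log n$ | $n^{-2\alpha}\log^2 n$ |
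| Full MLE, positive losses | $\exp(-n^{1-\alpha}/\log_m n)$ | $\exp(-n^{1-\alpha}/\log_m n)$ |

The last two rows hold for every $K\ge2$, and the last one for every $m$. Section 3 treats positive losses and Section 4 a zero loss, each with a lower bound. Section 5 returns to the prediction error.

## 2 Model and notation

### 2.1 Notation

There are $K\ge2$ arms with known losses $1\ge\pi_1\ge\dots\ge\pi_K\ge0$, and we assume $\pi_1>\pi_K$. The learning rate belongs to $\Theta=[rh,Rh]$, where $0<r<R$ and the scale $h>0$ are known. We assume
$$n\ge3,\qquad nh\ge(\log n)^2 .$$
This covers the choice $h=1/(\pi_1n^\alpha)$ of ALR, as well as a constant $h$.

We write $\log_m$ for the $m$-th iterate of the logarithm, and $\log^*n=\min\{m:\log_mn\le1\}$. Fix $\kappa\in(0,1)$ and an integer $m\ge2$. The letters $c,C$ denote positive constants that depend only on $K,\pi,r,R,\kappa,m$ and may change from line to line.

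**Every statement is made for $h\le h_0$**, where $h_0>0$ depends on the same quantities, and not on $n$ or $\eta$. Since $n\ge1/h$, the sample size may then be assumed large.

### 2.2 Learning model and estimator

Given choices $I_1,I_2,\dots$ and $\delta\in\Theta$, set $L^\delta_{k,1}=0$ and
$$p^\delta_{k,t}=\frac{e^{-\delta L^\delta_{k,t}}}{\sum_je^{-\delta L^\delta_{j,t}}},\qquad L^\delta_{k,t+1}=L^\delta_{k,t}+\frac{\pi_k}{p^\delta_{k,t}}\mathbf 1_{I_t=k}.$$
Under $\mathbb P^\eta$, the choice $I_t$ has law $p^\eta_t$ given $\mathcal F_{t-1}=\sigma(I_1,\dots,I_{t-1})$. The process runs forever, and we observe $(I_1,\dots,I_n)$, whose law is $\mathbb P^\eta_n$. The MLE $\widehat\eta$ is any maximiser over $\Theta$ of
$$\ell_n(\delta)=\sum_{t=1}^n\log p^\delta_{I_t,t}.$$

Call $\delta\in\Theta$ *plausible* if $\ell_n(\delta)\ge-n^2$. There are $K^n$ possible samples, so $\eta$ is plausible with $\mathbb P^\eta$-probability at least $1-K^ne^{-n^2}$. In that case $\widehat\eta$ is plausible too.

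## 3 Positive losses

In this section $\pi_K>0$. Define
$$N_n=\frac{nh}{\log_mn},\quad N_n^+=nh\quad\text{if }K\ge3,\qquad\quad N_n=N_n^+=nh\Big(\frac{\pi_2}{\pi_1}\Big)^{\log^*n}\quad\text{if }K=2 .$$
In both cases $N_n/\log n\to\infty$.

### 3.1 Upper bound on the estimation error

**Theorem 3.1.** *For every $\eta\in\Theta$, with $\mathbb P^\eta$-probability at least $1-\kappa$,*
$$\Big|\frac{\widehat\eta}{\eta}-1\Big|\le e^{-cN_n},$$
*and the same bound holds for every plausible $\delta$ in place of $\widehat\eta$.*

*Proof.* See Section A.2.4.

If $h\to0$, every $\kappa$ is allowed for $n$ large. If $h$ is a sufficiently small constant, the error is almost exponentially small in $n$, at confidence $1-\kappa$. The negative result of ALR for constant learning rates therefore depends on their assumption that one loss is zero.

The theorem also says that the likelihood is below $e^{-n^2}$ outside a tiny neighbourhood of $\eta$. This agrees with the numerically infinite log-likelihoods that ALR report.

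### 3.2 Lower bound

**Theorem 3.2.** *If $\eta,\delta\in\Theta$ and $|\delta/\eta-1|\le e^{-CN_n^+}$, then $\mathrm{TV}(\mathbb P_n^\eta,\mathbb P_n^\delta)\le\kappa$.*

*Proof.* See Section A.2.5.

By the two-point method (Tsybakov, 2009, Chapter 2), any estimator then errs by at least $|\delta-\eta|/2$ with probability at least $(1-\kappa)/2$ under one of the two parameters. For $K=2$, the exponent of Theorem 3.1 is thus optimal up to a constant, around every point of $\Theta$. For $K\ge3$, it is optimal up to a factor smaller than any iterated logarithm.

### 3.3 Steps of the proof of Theorem 3.1

Fix $\delta\in\Theta$. Primed quantities refer to $\delta$ and unprimed ones to $\eta$. Put $u=\log(\delta/\eta)$ and
$$\Delta_{k,t}=\log\frac{p_{k,t}}{p'_{k,t}},\qquad W_t=\max_k\Delta_{k,t}-\min_k\Delta_{k,t},\qquad\Omega_t=\max_k|e^{\Delta_{k,t}}-1| .$$
Thus $W_t$ is the Hilbert distance between $p_t$ and $p'_t$. Also let
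$$J_t=\frac{\eta\pi_{I_t}}{p_{I_t,t}},\qquad Y(s,t)=1+\sum_{s\le i<t}\min(J_i,1).$$

**Step 1: the update expands distances.** Let $b=K\lfloor1/(16KRh)\rfloor$ and $c_0=\pi_Kr/(64KR)$, so that $Rhb\le1/16$ and $\eta\pi_Kb/K\ge2c_0$. A block of rounds $[t,t+b)$ is *good* if $\eta(L_{k,t+b}-L_{k,t})\ge c_0$ for every $k$. This notion does not involve $\delta$.

**Lemma 3.3.** *For every sequence of choices, every $\delta\in\Theta$ and all $s\le t$,*
$$W_t\ge W_s-C|u|Y(s,t).\tag{1}$$
*If $[t,t+b)$ is good, then*
$$W_{t+b}\ge W_t+c\,\Omega_t-C|u|Y(t,t+b).\tag{2}$$

**Step 2: good blocks are frequent.** Let $z_{k,t}=\log(\eta/p_{k,t})$ and $Z_t=\max_kz_{k,t}$. Round $t$ is *active* if $Z_t\le z_0$, where $z_0$ is a large constant. Let $T_0=1$, and let $T_{i+1}$ be the first active round from $T_i+b$ on.

**Proposition 3.4.** *One can choose $z_0$ so that, conditionally on the choices before $T_i$:*

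1. *the block $[T_i,T_i+b)$ is good with probability at least $c$;*
2. *for all $S\ge z_0$, the expectation of $\min(\eta(T_{i+1}-T_i),S)$ is at most $\omega(S)$, where $\omega(S)=C\log_mS$ if $K\ge3$ and $\omega(S)=C(\pi_1/\pi_2)^{\log^*S}$ if $K=2$.*

**Step 3: the first rounds separate all parameters.** The error terms in (1) and (2) are harmless once $W_t$ is much larger than $|u|$. Let $\lambda=\log(1/h)$ and $i_0=\lceil\sqrt\lambda\rceil$.

**Lemma 3.5.** *With probability at least $1-\kappa$, we have $W_{T_{i_0}}\ge\lambda^5|u|$ simultaneously for all $\delta\in\Theta$.*

These three statements are proved in Sections A.2.1 to A.2.3. Together they make $W_t$ grow geometrically until it reaches 1, and at least linearly afterwards. A plausible $\delta$ has $W_t\le C\log n$ at the penultimate good block, which forces $u$ to be exponentially small.

## 4 The case of a zero loss

When $\pi_K=0$, pulling the best arm changes nothing, so the mechanism that brought abandoned arms back disappears. The full sample is still much more informative than the truncated one.

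**Theorem 4.1.** *Let $\pi_K=0$. For every $\eta\in\Theta$, with $\mathbb P^\eta$-probability at least $1-C/n$,*
$$\Big|\frac{\widehat\eta}{\eta}-1\Big|\le Ch\log n,\qquad\frac1n\sum_{t=1}^n\|p^\eta_t-p^{\widehat\eta}_t\|_2^2\le\frac{C\log n}{n}.$$

**Proposition 4.2.** *Let $K=2$ and $\pi_2=0$. There exist $\eta,\delta\in\Theta$ such that*
$$\frac\delta\eta-1\ge\frac{ch}{(\log\log n)^2}\qquad\text{and}\qquad\mathrm{TV}(\mathbb P_n^\eta,\mathbb P_n^\delta)\le\kappa .$$

*Proofs.* See Section A.3.

So for two arms the relative error is of order $h$, up to logarithmic factors. For constant $h$, Proposition 4.2 also raises the lower bound $(\log n)^{-1-\beta}$ of ALR to $(\log\log n)^{-2}$, with both parameters in a fixed interval.

## 5 Consequences for the prediction error

Take the setting of ALR: $h=1/(\pi_1n^\alpha)$ with $0<\alpha<1$, and $\Upsilon_n=\lfloor(1/K-\varepsilon)n^\alpha/R\rfloor$ with $0<\varepsilon<1/K$. Constants may now depend on $\varepsilon$.

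**Corollary 5.1.** *For $n$ large enough and every $\eta\in\Theta$, with $\mathbb P^\eta$-probability at least $1-\kappa$,*
$$\max_{t\le\Upsilon_n}\|p_t^\eta-p_t^{\widehat\eta}\|_2^2\le\begin{cases}e^{-cN_n}&\text{if }\pi_K>0,\\ Cn^{-2\alpha}\log^2n&\text{if }\pi_K=0.\end{cases}$$
*In contrast, $\mathrm{TV}(\mathbb P^\eta_{\Upsilon_n},\mathbb P^\delta_{\Upsilon_n})\le\kappa$ for all $\eta,\delta\in\Theta$ with $|\delta/\eta-1|\le cn^{-\alpha/2}$.*

*Proof.* See Section A.4.

## 6 Conclusion

Most of the information about the learning rate of Exp3 lies after the usual truncation time. The full MLE uses it at a nearly optimal rate, which is stretched exponential when all losses are positive.

We have not found the exact exponent for $K\ge3$, and our zero-loss lower bound covers only two arms. Equal losses and large constant learning rates are not treated. Finally, the exponential rate relies on an exactly specified model and exact maximisation. We make no claim about misspecified models or finite-precision computation.

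## Appendix A. Missing proofs

### A.1 Properties of the update

This section allows $\pi_K=0$ and uses the notation of Section 3.3. Let
$$\Gamma(p,a)=-\log(1-p+pe^{-a/p}),\qquad\gamma_t=\Gamma(p_{I_t,t},\eta\pi_{I_t}).$$
The update can be written in two ways:
$$\log p_{k,t+1}=\log p_{k,t}+\gamma_t-J_t\mathbf 1_{I_t=k},\qquad p_{k,t+1}=e^{\gamma_t}p_{k,t}-(e^{\gamma_t}-1)\mathbf 1_{I_t=k}.\tag{3}$$
Note that $\mathbb E[J_t\mid\mathcal F_{t-1}]\le K\eta$.

**Lemma A.1.** *For $p\in(0,1]$, $a\in[0,1/4]$ and $J=a/p$,*
$$\frac a{1+J}\le\Gamma\le a,\qquad e^{-J}\le\partial_a\Gamma\le1,\qquad0\le p\,\partial_p\Gamma\le a\min(J,1).$$

*Proof.* Jensen's inequality gives $\Gamma\le pJ=a$, and $\Gamma\ge p(1-e^{-J})\ge a/(1+J)$. Next, $\partial_a\Gamma=e^{\Gamma-J}$ and $0\le\Gamma\le J$. Finally, $\partial_p\Gamma=e^\Gamma\int_0^Jse^{-s}ds$, where $e^\Gamma\le2$ and the integral is at most $\frac J2\min(J,1)$. ∎

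Let $D_{k,t}=\delta L'_{k,t}-\eta L_{k,t}$ and $\mu_t=\sum_{s<t}(\gamma'_s-\gamma_s)$. Then
$$\Delta_{k,t}=D_{k,t}-\mu_t,\qquad D_{k,t+1}-D_{k,t}=J_t\big(e^{u+\Delta_{k,t}}-1\big)\mathbf 1_{I_t=k}.\tag{4}$$
In particular $W_t=\max D_t-\min D_t$. Since $p_t$ and $p_t'$ both sum to one, $\min\Delta_t\le0\le\max\Delta_t$. Hence $|p_{k,t}-p'_{k,t}|\le|\Delta_{k,t}|\le W_t$, and Lemma A.1 gives
$$|\gamma'_t-\gamma_t|\le Rh\min(1,|u|+W_t).\tag{5}$$

**Lemma A.2.** *If $\delta$ is plausible, $\pi_k>0$, and arm $k$ is pulled at rounds $s<t\le n$, then $p'_{k,s}\ge n^{-4}$.*

*Proof.* By (3), $-n^2\le\log p'_{k,t}\le\delta n-\delta\pi_k/p'_{k,s}$. So $p'_{k,s}\ge\delta\pi_k/(2n^2)$. This is at least $n^{-4}$ because $h\ge1/n$ and $n$ is large. ∎

**Lemma A.3.** *Let $\Pi_t=\prod_{s<t}\big(1+4J_s(1-p_{I_s,s})\big)$. If $(1+2\eta t)|u|\Pi_t\le1/2$, then $W_s+|u|\le(1+2\eta s)|u|\Pi_s$ for all $s\le t$.*

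*Proof.* We use induction, starting from $W_1=0$. Suppose $W_s+|u|\le1/2$ and let $k=I_s$. The identity $e^{\Delta_{k,s}}=\sum_jp_{j,s}e^{\Delta_{k,s}-\Delta_{j,s}}$ gives $|e^{\Delta_{k,s}}-1|\le2(1-p_{k,s})W_s$. Hence $|e^{u+\Delta_{k,s}}-1|\le4(1-p_{k,s})W_s+2|u|$. Since $J_s\le J_s(1-p_{k,s})+\eta$, (4) yields
$$W_{s+1}+|u|\le\big(1+4J_s(1-p_{k,s})\big)(W_s+|u|)+2\eta|u|.\qquad∎$$

### A.2 For positive losses

#### A.2.1 Proof of Lemma 3.3: expansion

We first show that in round $t$, $\max D$ decreases and $\min D$ increases by at most $C|u|\min(J_t,1)$.

Only the coordinate $k=I_t$ moves. The maximum can decrease only if $k$ attains it and $u+\Delta_{k,t}<0$. The minimum can increase only if $k$ attains it and $u+\Delta_{k,t}>0$. In both cases $|\Delta_{k,t}|\le|u|\le\log(R/r)$, so the move is at most $CJ_t|u|$. This settles the case $J_t\le1$.

If $J_t>1$, then $p_{k,t}\le\eta$ and $p'_{k,t}\le\eta R/r\le1/2$. The ratio $(1-p_{k,t})/(1-p'_{k,t})$ therefore has logarithm $O(|u|)$. This ratio is a weighted average of the $e^{\Delta_{j,t}}$ over $j\ne k$, so
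$$\max_{j\ne k}D_{j,t}\ge D_{k,t}-C|u|,\qquad\min_{j\ne k}D_{j,t}\le D_{k,t}+C|u| .$$
These coordinates do not move, which proves the claim. Summing it gives (1).

Now let $[t,t+b)$ be good. Let $\sigma=C|u|Y(t,t+b)\ge|u|$ bound both the total decrease of $\max D$ and the total increase of $\min D$ over the block. Put $G=W_{t+b}-W_t+3\sigma$. It suffices to prove $G\ge c\,\Omega_t$. By the claim,
$$G\ge|u|,\qquad G\ge\max D_{t+b}-\max D_t,\qquad G\ge\min D_t-\min D_{t+b},$$
and $W_s\le W_t+G$ throughout the block. By (5), for $s$ in the block,
$$|\mu_s-\mu_t|\le\tfrac1{16}\min(1,W_t+2G).$$

Let $w=\min(W_t,1)$. We show that $G\ge cw$. We may assume $G\le w/8$, so that $|u|$ and $|\mu_s-\mu_t|$ are at most $w/8$.

Suppose $\max\Delta_t\ge w/2$, attained at $k$. By (4) and induction on $s$, we have $D_{k,s}\ge D_{k,t}$ and $u+\Delta_{k,s}\ge w/4$ throughout the block. Since the block is good, $G\ge D_{k,t+b}-D_{k,t}\ge c_0w/4$. Otherwise $\min\Delta_t\le-w/2$, and the symmetric argument gives $G\ge c_0(1-e^{-w/4})$. In all cases $G\ge cw$.

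Let $A=\max\Delta_t$. If $A\le1+\log(R/r)$, then $\Omega_t\le Cw$ and we are done. Otherwise the same induction gives $u+\Delta_{k,s}\ge A-\log(R/r)-1/16$ throughout the block, for the arm $k$ that attains $A$. Then $G\ge ce^A\ge c\,\Omega_t$. ∎

#### A.2.2 Proof of Proposition 3.4: return times

The sequence $(p_t)$ is a Markov chain. It is therefore enough to treat $i=0$, with an arbitrary active initial state.

**Good blocks.** Cut the block into $K$ parts of length $b/K$, and consider $X_t=\eta(L_{k,t}-L_{k,1})$ during the $k$-th part. While $X_t<c_0$, (3) gives $z_{k,t}\le z_0+c_0$. The next increment of $X$ is then at most $e^{z_0+c_0}$, and its conditional mean is $\eta\pi_k$.

Suppose $X<c_0$ at the start of the part, and let $P$ be the conditional probability that $X$ reaches $c_0$ during it. Optional stopping gives $2c_0(1-P)\le c_0+Pe^{z_0+c_0}$, so $P\ge c$. Multiplying over $k$ proves the first assertion, whatever the constant $z_0$.

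**Pulls of unlikely arms.** In this step the initial state is arbitrary, and the constants do not depend on $z_0$.

In each round, the most likely arm is pulled with probability at least $1/K$, and then $\gamma_t\ge\eta\pi_K/2$ by Lemma A.1. Let $z\ge\log(4K/\pi_K)$ and $V_t=e^{-z_{k,t}}=p_{k,t}/\eta$. While $z_{k,t}>z$,
$$\mathbb E[V_{t+1}-V_t\mid\mathcal F_{t-1}]\ge\eta V_t\Big(\frac{\pi_K}{2K}-V_t\Big)\ge c\,p_{k,t},\qquad V_{t+1}\le e^{\eta-z}.$$
By optional stopping, during one sojourn of $z_k$ above $z$, arm $k$ is pulled at most $Ce^{-z}$ times on average.

Let $\psi(y)=\log(y/2)$, and call round $t$ a *$y$-jump* if $z_{I_t,t}>\psi(y)$. A pull of $k$ raises $z_k$ by at most $e^{z_k}$, and the other pulls lower it. So $z_k$ can cross the level $y$ upwards only in a $y$-jump.

Let $T$ be a bounded stopping time, and let $\nu(y)$ be the expected number of $y$-jumps in rounds $1,\dots,T$. For $y$ large,
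$$\nu(y)\le\frac{2K}y\,\mathbb E[\eta T],\qquad\nu(y)\le\frac Cy\Big(\mathbf 1_{Z_1>\psi(y)}+\nu(\psi(y))\Big).$$
The first bound holds because each round is a $y$-jump with conditional probability at most $2K\eta/y$. For the second, every $y$-jump occurs during a sojourn of some $z_k$ above $\psi(y)$, and such a sojourn starts at round 1 or just after a $\psi(y)$-jump.

Let $M=m+1$ and $\Lambda(y)=\prod_{j=1}^M\log_jy$, and let $\psi^{(M)}$ be the $M$-th iterate of $\psi$. Using the second bound $M$ times and then the first, we get for $y$ large
$$\nu(y)\le\frac Cy\Big(\mathbf 1_{Z_1>\psi^{(M)}(y)}+\frac{\mathbb E[\eta T]}{\Lambda(y)}\Big).\tag{6}$$

**Time spent at each scale.** Start from an active state and take $T=\min(T_1-1,\lceil S/\eta\rceil)$. For $y\ge z_0$, set
$$B(y)=\mathbb E\sum_{t\le T}\eta\mathbf 1_{Z_t\le y},\qquad U(y)=\mathbb E\sum_{t\le T}\mathbf 1_{Z_t\le y<Z_{t+1}} .$$
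Apply (6) to each sojourn of $Z$ in $(-\infty,y]$, stopped at $T$. Every sojourn except the first is preceded by an upcrossing, so
$$U(y)\le\frac Cy\Big(\mathbf 1_{z_0>\psi^{(M)}(y)}+U(y)+\frac{B(y)}{\Lambda(y)}\Big).$$
For $z_0$ large, the term $U(y)$ on the right can be absorbed:
$$yU(y)\le C\Big(\mathbf 1_{z_0>\psi^{(M)}(y)}+\frac{B(y)}{\Lambda(y)}\Big).\tag{7}$$

Next, start from any state with $Z\le2y$ and run $\lceil8Ky/(\eta\pi_K)\rceil$ rounds. Take $z_0$ large. By (6), there is no $y$-jump with probability at least $3/4$. The number of pulls of the currently most likely arm dominates a binomial variable with success probability $1/K$. By Chebyshev's inequality, $\sum\gamma_t\ge y$ over these rounds with probability at least $3/4$. When both events occur, $Z\le y$ at the end.

It follows that each excursion of $Z$ above $y$ spends at most $Cy/\eta$ rounds in $(y,2y]$ on average. Together with (7),
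$$B(2y)\le B(y)+CyU(y)\le\Big(1+\frac C{\Lambda(y)}\Big)B(y)+C\mathbf 1_{z_0>\psi^{(M)}(y)} .$$

Before $T_1$, only the first $b$ rounds can be active, so $B(z_0)\le\eta b\le1$. Iterate along $y=2^jz_0$. The indicator is nonzero for a bounded number of $j$, and $\log_{M+1}y$ is a primitive of $1/(y\Lambda(y))$. Therefore
$$B(S)\le Ce^{C\log_{M+1}S}=C(\log_MS)^C\le C\log_mS .$$
Distinguishing whether or not $Z$ exceeds $S$ by round $T$, and using (7),
$$\mathbb E[\eta T]\le B(S)+(S+1)U(S)\le C(1+B(S)).\tag{8}$$
This proves the second assertion for $K\ge3$.

**Two arms.** Let $\zeta_t=\eta|L_{1,t}-L_{2,t}|+\log\eta$, which lies in $[Z_t-\log2,Z_t]$. Put
$$A(y)=\mathbb E\sum_{t\le T}\eta\mathbf 1_{0<\zeta_t\le y},\qquad F_t=\min(\max(\zeta_t,-1),y).$$
We bound the conditional mean of $F_{t+1}-F_t$ in three cases.

- If $\zeta_t\le0$, it is at most $2\eta$. Such rounds are active, so there are at most $b$ of them.
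- If $\zeta_t>y$, it is nonpositive.
- If $0<\zeta_t\le y$, a pull of the likelier arm lowers $\zeta$ by at most $2\eta$, so this arm contributes at most $-\eta\pi_2$. The other arm contributes at most $\min(\eta\pi_1,\,y\eta e^{-\zeta_t})$, which is at most $\eta/y$ when $\zeta_t>2\log y$.

Since $F_{T+1}-F_1\ge-1-z_0$, summing gives
$$(\pi_2-1/y)A(y)\le\pi_1A(2\log y)+C .$$
Let $y_0=z_0-1$ and $y_{j+1}=e^{y_j/2}$, with $z_0$ large. Then $A(y_0)\le1$ and $\sum_j1/y_j<\infty$. As $\pi_1>\pi_2$, we obtain $A(y_j)\le C(\pi_1/\pi_2)^j$. Finally, $y_j\ge S$ for some $j\le\log^*S+C$, and $B(S)\le1+A(S)$. We conclude by (8). ∎

#### A.2.3 Proof of Lemma 3.5: initial separation

Let $t_0=1+i_0b$ and $t_1=t_0-b$. Put $f_t=\eta\pi_{I_t}(\mathbf 1_{I_t=1}-p_{1,t})$. Its conditional mean is
$$\bar f_t=\eta p_{1,t}\sum_kp_{k,t}(\pi_1-\pi_k)\ge0 .$$
Let $E$ be the event that, for all $t\le t_0$ and all $k$,
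$$|\eta L_{k,t}-\eta\pi_k(t-1)|\le h^{1/4},\qquad\Big|\sum_{s<t}(f_s-\bar f_s)\Big|\le h^{1/4}.$$
The quantities inside the absolute values are martingales. As long as the bounds hold, $p_{k,t}\ge e^{-C\sqrt\lambda}$. The martingales stopped at the first violation therefore have variance at most $he^{C\sqrt\lambda}$. By Chebyshev's inequality, $\mathbb P^\eta(E^c)\le h^{1/2}e^{C\sqrt\lambda}\le\kappa$.

On $E$, all rounds up to $t_0$ are active, so $T_{i_0}=t_0$. Moreover $[t_1,t_0)$ is good and $Y(1,t_0)\le C\sqrt\lambda$. Since $\pi_1>\pi_K$, we also have $\bar f_t\ge ch$ for $t\le b$.

Suppose that $E$ holds and that $W_{t_0}<\lambda^5|u|$ for some $\delta$. By (1), $W_t\le2\lambda^5|u|$ for all $t\le t_0$. By (2), $\Omega_{t_1}\le C\lambda^5$, so $p'_{k,t_1}\ge e^{-C\sqrt\lambda}$. Since $\log p'_k$ grows by at most $\delta$ per round, $p'_{k,t}\ge e^{-C\sqrt\lambda}$ for all $t\le t_1$. Lemma A.1 then gives, for these $t$,
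$$e^{\gamma'_t}-e^{\gamma_t}=(\delta-\eta)\pi_{I_t}+O(h^{3/2}|u|).$$

By the second identity in (3),
$$p_{1,t+1}-p'_{1,t+1}=e^{\gamma'_t}(p_{1,t}-p'_{1,t})+(e^{\gamma'_t}-e^{\gamma_t})(\mathbf 1_{I_t=1}-p_{1,t}).$$
Let $d_t=(p_{1,t}-p'_{1,t})/(\delta/\eta-1)$. As $|\delta/\eta-1|\asymp|u|$, we get $d_1=0$ and
$$d_{t+1}=e^{\gamma'_t}d_t+f_t+O(h^{3/2}).$$

The weights $g_t=\exp(-\sum_{s\le t}\gamma'_s)$ are nonincreasing, at most 1, and at least $1/2$ for $t\le b$. Summation by parts gives $|\sum_{t<t_1}g_t(f_t-\bar f_t)|\le h^{1/4}$ on $E$, whatever $\delta$ is. Hence
$$g_{t_1-1}d_{t_1}=\sum_{t<t_1}g_t\big(f_t+O(h^{3/2})\big)\ge c-h^{1/4}-C\sqrt{\lambda h}\ge c/2 .$$
Since $\gamma'_t\ge\delta\pi_K/2$ for $t\le t_1$, this yields $d_{t_1}\ge ce^{c\sqrt\lambda}$. But $|d_{t_1}|\le CW_{t_1}/|u|\le C\lambda^5$, a contradiction for $h$ small. ∎

#### A.2.4 Proof of Theorem 3.1

**A good event.** Let $\chi_i$ be the indicator that $[T_i,T_i+b)$ is good, and let $Y_i=Y(T_i,T_{i+1})$. Split according to whether $\eta(T_{i+1}-T_i)\ge y$. Proposition 3.4, the bound $\mathbb E[J_t\mid\mathcal F_{t-1}]\le K\eta$ and Markov's inequality give, for $y\ge z_0$,
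$$\mathbb P^\eta(Y_i>1+y)\le\frac{\omega(y)}y+\frac{K(\omega(y)+1)}y\le\frac C{\sqrt y}.$$

Let $i_n=\lfloor\kappa\eta n/\omega(\eta n)\rfloor$, so that $i_n\ge cN_n$. Each of the following events has probability at least $1-\kappa$.

- $Y_i\le C(1+i)^3$ for all $i$, by a union bound.
- $\sum_{i_0\le j<i}\chi_j\ge c(i-i_0)-C$ for all $i\ge i_0$, by Proposition 3.4, Azuma's inequality and a union bound.
- $T_{i_n}\le n$, by Markov's inequality applied to $\sum_{i<i_n}\min(\eta(T_{i+1}-T_i),\eta n)$.
- The conclusion of Lemma 3.5 holds.
- $\eta$ is plausible.

We work on their intersection, and replace $\kappa$ by $\kappa/5$ at the end. The rest of the argument is deterministic.

**Growth.** Let $\delta\ne\eta$ and $w_i=W_{T_i}$. By Lemma 3.3,
$$w_{i+1}\ge w_i+c\chi_i\Omega_{T_i}-C|u|Y_i.\tag{9}$$
We always have $\Omega_t\ge1-e^{-W_t/2}\ge c\min(W_t,1)$. In an active round, $\Delta_{k,t}\ge\log p_{k,t}\ge-2\lambda$, so $W_t\ge4\lambda$ implies $\Omega_t\ge\max\Delta_t\ge W_t/2$. Therefore
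$$\Omega_{T_i}\ge c\,w_i/\lambda\qquad\text{and}\qquad\Omega_{T_i}\ge c\min(w_i,1).\tag{10}$$

Insert the first bound of (10) into (9), and let $P_i=\prod_{i_0\le j<i}(1+c\chi_j/\lambda)$. Since $i_0\le\lambda$, we have $P_i\ge ce^{ci/\lambda}$. For $i\ge i_0$,
$$\frac{w_i}{P_i}\ge\lambda^5|u|-C|u|\sum_{j\ge0}(1+j)^3e^{-cj/\lambda}\ge(\lambda^5-C\lambda^4)|u|\ge\frac{\lambda^5|u|}2 .$$
Write the last term of (9) as $C|u|Y_i=\theta_iw_i$. The previous bound shows that $\sum_{i\ge i_0}\theta_i\le C/\lambda\le1/2$.

Let $\widetilde w_i=w_i/\prod_{i_0\le j<i}(1-\theta_j)$, which lies in $[w_i,2w_i]$. By (9) and the second bound of (10),
$$\widetilde w_{i+1}\ge\widetilde w_i+c\chi_i\min(\widetilde w_i,1).$$
So $\widetilde w_i+\log\widetilde w_i$ is nondecreasing and gains at least $c$ at each good block. Hence
$$4w_i\ge\widetilde w_i+\log\widetilde w_i\ge\log|u|+c\sum_{i_0\le j<i}\chi_j.\tag{11}$$

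**Plausible parameters.** Let $i<i'$ be the last two indices below $i_n$ whose blocks are good. Since $i_0\le\log n$ and $N_n/\log n$ is large, they exist, and the sum in (11) is at least $cN_n$.

Every arm is pulled in both blocks. If $\delta$ is plausible, Lemma A.2 and (3) give $p'_{k,T_i}\ge e^{-\delta b}n^{-4}$ for all $k$. Also $p_{k,T_i}\ge\eta e^{-z_0}\ge n^{-2}$. Thus $w_i\le C\log n$, and (11) gives
$$\log|u|\le C\log n-cN_n .$$
The theorem follows because $N_n/\log n$ is large and $\widehat\eta$ is plausible. ∎

#### A.2.5 Proof of Theorem 3.2

It suffices to show that
$$\mathbb E\log\Pi_n\le CN_n^+.\tag{12}$$
Indeed, Markov's inequality then gives $\Pi_n\le e^{CN_n^+}$ with probability at least $1-\kappa/2$. On this event, if the constant in the theorem is large enough, Lemma A.3 gives
$$|\ell_n(\delta)-\ell_n(\eta)|\le\sum_{t\le n}W_t\le n^2|u|\Pi_n\le\kappa/2 .$$
Hence $\mathrm{TV}(\mathbb P_n^\eta,\mathbb P_n^\delta)=\mathbb E\big(1-e^{\ell_n(\delta)-\ell_n(\eta)}\big)_+\le\kappa$.

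For $K\ge3$, (12) follows from $\log\Pi_n\le4\sum_{t<n}J_t$.

For $K=2$, let $\xi_t=\log(\eta p_{2,t}/p_{1,t})$, so that $p_{1,t}\le\eta e^{-\xi_t}$. The conditional mean of $\log(\Pi_{t+1}/\Pi_t)$ is always at most $8\eta$. When $\xi_t\ge0$, it is at most
$$p_{1,t}\big(\log(1+4e^{\xi_t})+4\eta\big)\le C\eta e^{-\xi_t/2}.$$
Let $y_0=0$, $y_{j+1}=y_j+e^{y_j}+2$ and $A_j=\eta\sum_{t\le n}\mathbb P^\eta(\xi_t\le y_j)$. Then
$$\mathbb E\log\Pi_n\le CA_0+C\sum_{j\ge0}e^{-y_j/2}A_{j+1}.\tag{13}$$

Consider the increments of $\min(\xi_t,y_{j+1}-1)$. A pull of arm 1 raises $\xi_t$ by $\pi_1(\eta+e^{\xi_t})$. This arm therefore contributes $\eta\pi_1$ to the mean increment when $\xi_t\le y_j$, and a nonnegative amount otherwise. Arm 2 contributes at least $-\eta\pi_2$. It contributes nothing when $\xi_t>y_{j+1}$, because its step is then at most $2\eta\le1$. Summing over $t\le n$,
$$\pi_1A_j-\pi_2A_{j+1}\le y_{j+1}+\log(1/\eta).$$

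Let $j^*$ be the largest index with $y_{j^*}\le\log n$, so that $j^*\ge\log^*n-C$. Backward induction from $A_{j^*}\le\eta n$ gives
$$A_j\le(\pi_2/\pi_1)^{j^*-j}\eta n+C\log n$$
for $j\le j^*$, and the bound is trivial for $j>j^*$. Inserting it in (13) proves (12). ∎

### A.3 For a zero loss

#### A.3.1 Proof of Theorem 4.1

Let $K_0\in\{1,\dots,K-1\}$ be the number of arms with zero loss. Put $v^\delta_{k,t}=e^{-\delta L^\delta_{k,t}}$ and $Q=\sum_{t<n}\pi_{I_t}$. Since $v^\delta_{K,t}=1$, we have $v^\delta_{k,t}/K\le p^\delta_{k,t}\le v^\delta_{k,t}$.

**An approximate identity.** Let $\delta$ be plausible and $\pi_k>0$. If arm $k$ is pulled at least twice, Lemma A.2 gives $\delta L'_{k,s}\le4\log n$ at its penultimate pull $s$. Hence $\sum_{t\le n}\min(J'_t,1)\le K(4\log n+2)$.

By Lemma A.1, $0\le\delta\pi_{I_t}-\gamma'_t\le\delta\min(J'_t,1)$. By (3), $\sum_{t<n}\gamma'_t=\log(Kp^\delta_{K,n})$. Therefore
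$$0\le\delta Q-\log(Kp^\delta_{K,n})\le Ch\log n.\tag{14}$$
In particular, $hQ\le C\log n$ when $\eta$ is plausible.

**A grid.** A pull of $k$ replaces $v_k$ by $v_k\exp(-\delta\pi_ks/v_k)$, where $s=\sum_jv_j\le K$. The partial derivatives of this expression in $v_k$, $s$ and $\delta$ are bounded in absolute value by $1$, $Rh\pi_k$ and $K$ respectively. For $\delta,g\in\Theta$ it follows that
$$\|v^\delta_{t+1}-v^g_{t+1}\|_1\le(1+Rh\pi_{I_t})\|v^\delta_t-v^g_t\|_1+K|\delta-g| .$$
Thus $\|p^\delta_t-p^g_t\|_1\le2Kne^{RhQ}|\delta-g|$ for $t\le n$. So there is a deterministic grid of at most $n^C$ points of $\Theta$ with the following property. When $\eta$ is plausible, every $\delta\in\Theta$ has a grid point $g$ such that $\max_{t\le n}\|p^\delta_t-p^g_t\|_1\le n^{-2}$.

**Prediction error.** We use a sequential form of the classical Hellinger bracketing argument (Wong and Shen, 1995). Let
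$$H_t(g)=\sum_k\Big(\sqrt{p^\eta_{k,t}}-\sqrt{p^g_{k,t}}\Big)^2,\qquad X_t(g)=\log\frac{p^g_{I_t,t}+n^{-2}}{p^\eta_{I_t,t}} .$$
Then $\mathbb E[e^{X_t(g)/2}\mid\mathcal F_{t-1}]\le1-H_t(g)/2+\sqrt K/n$, and hence
$$\mathbb E\exp\Big(\tfrac12\sum_{t\le n}\big(X_t(g)+H_t(g)\big)\Big)\le e^{\sqrt K}.$$
By Markov's inequality and a union bound, with probability at least $1-1/n$, we have $\sum_{t\le n}(X_t(g)+H_t(g))\le C\log n$ at every grid point.

Suppose also that $\eta$ is plausible, and let $g$ be the grid point attached to $\widehat\eta$. Then $\sum_tX_t(g)\ge\ell_n(\widehat\eta)-\ell_n(\eta)\ge0$ and $H_t(\widehat\eta)\le2H_t(g)+2n^{-2}$. Therefore
$$\sum_{t\le n}H_t(\widehat\eta)\le C\log n.\tag{15}$$
Since $\|p^\eta_t-p^{\widehat\eta}_t\|_2^2\le4H_t(\widehat\eta)$, this is the second bound of the theorem.

**Estimation error.** Let $\pi_k>0$. While $v^\eta_{k,t}\ge K\eta$, we have $p_{k,t}\ge\eta$, and so
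$$\mathbb E[v^\eta_{k,t+1}\mid\mathcal F_{t-1}]\le(1-\eta\pi_k/2)\,v^\eta_{k,t}.$$
As $v^\eta_{k,t}$ is nonincreasing in $t$, it follows that
$$\mathbb P^\eta\big(v^\eta_{k,\lceil n/2\rceil}\ge K\eta\big)\le\frac{e^{-cnh}}{K\eta}\le\frac1n .$$

Let $\varrho^\delta_t=1-K_0p^\delta_{K,t}$ be the total probability of the arms with positive loss. It is nonincreasing in $t$. With probability at least $1-K/n$, we have $\varrho^\eta_t\le K^2\eta$ for all $t\ge n/2$. Moreover $\varrho^{\widehat\eta}_t\le2\varrho^\eta_t+2H_t(\widehat\eta)$. Averaging over $n/2\le t\le n$ and using (15) gives $\varrho^{\widehat\eta}_n\le Ch$.

Thus $\log(Kp^\delta_{K,n})=\log(K/K_0)+O(h)$ for both $\delta=\eta$ and $\delta=\widehat\eta$. By (14), $|\widehat\eta-\eta|\,Q\le Ch\log n$ and $\eta Q\ge c$. Dividing gives the first bound. ∎

#### A.3.2 Proof of Proposition 4.2

We use ALR's description of this case by waiting times. Let $x_j=x_j(\eta)$ be the value of $\eta L_1$ after $j$ pulls of arm 1:
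$$x_0=0,\qquad x_{j+1}=x_j+a_j,\qquad a_j=\eta\pi_1(1+e^{x_j}).$$
The successive waiting times $G_0,G_1,\dots$ for arm 1 are independent and geometric, with parameters $q_j=1/(1+e^{x_j})$. Both $x_j$ and $a_j$ are continuous and nondecreasing in $\eta$, and they increase to infinity with $j$.

**Choice of $\eta$.** Let $\eta_1=rh$ and $\eta_2=(r+R)h/2$. For fixed $j\ge1$, $x_j(\eta)\sim2j\eta\pi_1$ as $h\to0$. So $x_j(\eta_2)\ge x_{j+1}(\eta_1)$ for some constant $j=j_0$, and then for all $j\ge j_0$ by monotonicity.

Define $i$ by $a_i(\eta_1)\le3\log n<a_{i+1}(\eta_1)$. Then $i\ge j_0$, so $a_i(\eta_2)\ge a_{i+1}(\eta_1)$. By continuity, some $\eta\in[\eta_1,\eta_2]$ satisfies $a_i(\eta)=3\log n$.

Take $\delta=\eta e^u\in\Theta$ with $u>0$. Under both parameters $q_{i+1}\le n^{-3}$, so $G_{i+1}>n$ except with probability $n^{-2}$. When $G_{i+1}>n$, the sample is a fixed function of $G_0,\dots,G_i$.

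**Comparison of the waiting times.** Let $s_j=u+x_j(\delta)-x_j(\eta)$ and $y_j=1-e^{-s_j}$. We have $s_{j+1}\le s_j+a_j(e^{s_j}-1)$, so concavity of $s\mapsto1-e^{-s}$ gives
$$y_{j+1}\le(1+a_j)y_j,\qquad\text{and hence}\qquad y_j\le ue^{x_j}\le Cua_j/h .$$
Also $a_{j+1}/a_j\ge(1+e^{a_j})/2\ge e^{a_j/2}$. This implies $a_{i-1}\le C\log\log n$. It also implies $a_j^2\le2(a_{j+1}-a_j)$, so that $\sum_{j<i-1}a_j^2\le2a_{i-1}$. Using $y_j\le Cua_j/h$ for $j<i$ and $y_i\le(1+a_{i-1})y_{i-1}$, we obtain
$$\sum_{j\le i}y_j^2\le Cu^2h^{-2}(\log\log n)^4 .$$
Choose $u=ch/(\log\log n)^2$, with $c$ so small that this sum is at most $\kappa^2/8$.

Write $q'_j=q_j(\delta)$, so that $(1-y_j)q_j\le q'_j\le q_j\le1/2$. The Kullback–Leibler divergence of the geometric law with parameter $q'_j$ from the one with parameter $q_j$ equals the corresponding Bernoulli divergence divided by $q'_j$. It is therefore at most
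$$\frac{(q_j-q'_j)^2}{q'_j\,q_j(1-q_j)}\le4y_j^2 .$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_n^\eta,\mathbb P_n^\delta)\le\kappa/2+2n^{-2}\le\kappa$. ∎

### A.4 Proof of Corollary 5.1

By (3), $p_{k,t+1}\ge p_{k,t}-\eta\pi_k$. Hence $p_{k,t}\ge\varepsilon$ for $t\le\Upsilon_n$, as in Proposition 4.1 of ALR, and so $\Pi_{\Upsilon_n}\le e^{4\eta\Upsilon_n/\varepsilon}\le C$. By Lemma A.3, if $|u|\le c$, then $W_t\le C|u|$ for all $t\le\Upsilon_n$ and every sequence of choices.

Since $\|p_t-p'_t\|_2^2\le KW_t^2$, the first assertion follows from Theorems 3.1 and 4.1.

For the second, we have $\sum_kp_{k,t}e^{-\Delta_{k,t}}=1$, so Hoeffding's lemma gives $\sum_kp_{k,t}\Delta_{k,t}\le W_t^2/8$. By the chain rule, $\mathrm{KL}(\mathbb P^\eta_{\Upsilon_n}\|\mathbb P^\delta_{\Upsilon_n})\le C\Upsilon_nu^2$. Pinsker's inequality concludes the proof. ∎
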